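\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\detI}{\det\nolimits_I}

\title{Gauge Contraction from Leading Terms:\\
A Short Proof of Drift Identifiability from Gaussian Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Malysheva proved that Fokker--Planck constraints at $K$ generic
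Gaussian densities with a common mean in $\R^m$ determine every polynomial
drift exactly when $K\ge m$. We give a short, self-contained proof of their
full theorem. Uniqueness follows from one comparison of highest-degree terms,
genericity from evaluation at one point, and sharpness from the fact that a
cross product of gradients has no divergence. The uniqueness argument needs
no common mean. The same ingredients give the dimension of the polynomial
ambiguity for every $K$, which answers two questions left open in their paper.
We also shorten the proof of their conditional rate $(nK)^{-2s/(2s+m+1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many experiments record how a population is distributed at several times
without following any of its members. Model the state of one member by
\begin{equation}\label{eq:sde}
    dZ_t=F(Z_t)\,dt+\sqrt{2\sigma^2}\,dW_t,\qquad Z_t\in\R^m,\quad m\ge2,
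\end{equation}
where the noise level $\sigma$ is given and the drift $F$ is to be found. By
the Fokker--Planck equation, the density $\rho_t$ and its time derivative
determine $\nabla\!\cdot(\rho_tF)$. This \emph{source constraint} is unchanged
if we add to $F$ a field $h$ with $\nabla\!\cdot(\rho_th)=0$. The fields that
can be added at all $K$ observed times form the \emph{gauge}.

\citet{nm} showed that, for generic Gaussian densities with a common mean, the
gauge contains no nonzero polynomial field if and only if $K\ge m$. This
gauge contraction theorem (their Thm.~8) is their main identifiability result.
We prove it by working directly with the equations that define the gauge. No
result of their paper is assumed.

\begin{enumerate}
\item \textbf{A short proof of gauge contraction} (\S\ref{sec:contraction}).
Each of the three assertions of the theorem (Thm.~\ref{thm:gauge}) takes one
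short paragraph. The whole proof is App.~\ref{app:gauge}, and needs only the
notation of \S\ref{sec:setup}.

\item \textbf{The exact gauge below the threshold} (\S\ref{sec:below}).
As a by-product we obtain spanning fields and a dimension formula for all $m$
and $K$ (Thm.~\ref{thm:count}).

\item \textbf{The conditional rate from a trace} (\S\ref{sec:rate}).
We also reprove the other theorem in their main text (their Thm.~12, our
Thm.~\ref{thm:rate}), without any comparison of statistical experiments.
\end{enumerate}

\textbf{Positioning.} That population snapshots can hide rotation was observed
by \citet{weinreb}, and \citet{guan} characterized identifiability for linear
equations. \citet{by} recover a vector field on a compact $m$-manifold from its
weighted divergences against more than $2m+1$ generic densities. \citet{yuli}
identify drift and diffusion from a whole marginal path for generic initial
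laws. These results do not give the Gaussian threshold, for which the proof of
\citet{nm} is the only one we know. From that proof we keep the idea of looking
at the top degree, which they apply in the Hermite grading, and the field $w$
that shows sharpness. App.~\ref{app:related} credits the other ingredients.

\section{What Gaussian slices leave undetermined}\label{sec:setup}

For a positive density $\rho$, write
$\A_\rho h:=\rho^{-1}\nabla\!\cdot(\rho h)=\nabla\!\cdot h+h\cdot\nabla\log\rho$.
Take $K=r+1$ distinct Gaussian densities, or \emph{slices}, with a common mean.
In suitable affine coordinates they are $\rho_0=\mathcal N(0,I_m)$ and
$\rho_k=\mathcal N(0,\Sigma_k)$ for $1\le k\le r$. Their \emph{shapes} are
recorded by the precision contrasts $\Xi_k:=\Sigma_k^{-1}-I_m$. The gauge is
$\ker\A_K:=\bigcap_{k=0}^r\ker\A_{\rho_k}$. Since
$\A_{\rho_0}h=\nabla\!\cdot h-h\cdot x$ and
$\A_{\rho_k}h=\A_{\rho_0}h-h\cdot\Xi_kx$, it consists of the solutions of
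\begin{equation}\label{eq:gauge}
    h\cdot x=\nabla\!\cdot h,\qquad h\cdot\Xi_kx=0\quad(1\le k\le r).
\end{equation}

The tuple $(\Xi_1,\dots,\Xi_r)$ ranges over the open set of symmetric matrices
with $\Xi_k\succ-I_m$. A property is \emph{generic} if it holds outside the zero
set of a nonzero polynomial in their entries. It then holds on an open dense
set of full measure.

The original statement uses the following notation. Let $H_\beta$ be the
products of probabilists' Hermite polynomials, and put
\[
    \mathcal P_q:=\spn\{H_\beta:|\beta|=q\},\quad
    W_q:=\mathcal P_{q-1}\otimes\R^m,\quad
    S_q:=W_q\cap\ker\A_{\rho_0},\quad
    \mathcal S_{\le Q}:=\bigoplus_{q=2}^QS_q.
\]
We abbreviate $\G_Q:=\mathcal S_{\le Q}\cap\ker\A_K$. This is simply the space
of polynomial solutions of \eqref{eq:gauge} of degree less than $Q$, as we
check at the start of App.~\ref{app:gauge}.

\section{Polynomial identifiability and the conditional rate}\label{sec:results}

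We state the three theorems here and prove them in
Apps.~\ref{app:gauge}--\ref{app:rate}.

\subsection{Leading terms eliminate the gauge}\label{sec:contraction}

Call the slices \emph{shape-rich} if $x,\Xi_1x,\dots,\Xi_rx$ span $\R^m$ for
all $x$ in some nonempty open set.

\begin{theorem}[Gauge contraction; Nguyen and Malysheva]\label{thm:gauge}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If the slices are shape-rich, then $\G_Q=\{0\}$ for all $Q\ge2$.
\item Shape richness is generic when $r\ge m-1$ and impossible when $r\le m-2$.
\item If $r\le m-2$, then generically $\G_{r+2}$ contains a nonzero field $w$.
For $r=m-2$ one can take
$w(x)=\star(x\wedge\Xi_1x\wedge\cdots\wedge\Xi_{m-2}x)$.
\end{enumerate}
Thus, for generic shapes, $\ker\A_K$ contains no nonzero polynomial field if
and only if $K\ge m$.
\end{theorem}

The reason for (i) is that the divergence in \eqref{eq:gauge} lowers degree,
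while every other term raises it. The leading part of a polynomial solution is
therefore orthogonal to all of $x,\Xi_1x,\dots,\Xi_rx$.

The original proof (their Apps.~D and~E) reaches these orthogonality relations
in four steps. It splits each cross-slice operator into raising and lowering
parts on Hermite chaoses, bounds the full kernel inductively by the kernels of
the raising parts, constructs an isomorphism that turns creation operators into
multiplications, and transports those kernels through it. In the ordinary
grading of polynomials, all four steps are replaced by reading off the terms of
one degree. Our proofs of (ii) and (iii) likewise need neither a Vandermonde
example nor the differentiation of a determinant.

\begin{remark}[Unequal means and non-Gaussian slices]\label{rem:means}
Let $\rho_k=e^{-V_k}$, where $V_k$ is a polynomial with leading homogeneous
part $U_k$. If $h$ has leading part $g$, then the part of $\A_{\rho_k}h$ of
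degree $\deg h+\deg V_k-1$ is $-g\cdot\nabla U_k$. Hence no nonzero polynomial
field lies in the gauge if the $\nabla U_k$ span $\R^m$ on a nonempty open set.
In particular, (i) holds for Gaussian slices with arbitrary means.
\end{remark}

\subsection{What survives with fewer slices}\label{sec:below}

For $I\subseteq\{1,\dots,m\}$, let $\detI$ denote the minor on the rows in $I$.
Given $I$ with $|I|=K+1$ and a polynomial $p$, define a field $h_{p,I}$ by
\begin{equation}\label{eq:stream}
    v\cdot h_{p,I}(x)
    =\detI[\,v\mid px-\nabla p\mid\Xi_1x\mid\cdots\mid\Xi_rx\,]
    \qquad(v\in\R^m).
\end{equation}

\begin{theorem}[Exact polynomial gauge]\label{thm:count}
Fix $Q\ge2$. For generic shapes, $\G_Q$ is spanned by the fields $h_{p,I}$ with
$\deg p<Q-K$, and
\begin{equation}\label{eq:count}
    \dim\G_Q=\sum_{j=K+1}^m(j-K)\binom mj\binom Qj.
\end{equation}
\end{theorem}

This answers both open questions in App.~E.1 of \citet{nm}. First, the sum
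vanishes for $Q\le K$, so $K$ generic slices identify drifts of degree at most
$K-1$ in every dimension. Below the threshold, they had proved this for $K=2$
and $K=m-1$, and certified it by computer for $m\le6$. Second, for $K=m-1$ the
dimension is $\binom Qm=\sum_{q=m}^Q\binom{q-1}{m-1}$, so their upper bound is
attained.

\subsection{The tangent experiment}\label{sec:rate}

Let $G_q$ be the orthogonal complement of $S_q$ in $W_q$, taken in
$L^2(\rho_0)$. The \emph{tangent experiment} of \citet{nm} observes
\[
    Y=\mathcal B(g_{\rm grad}+h)+n^{-1/2}\xi.
\]
Here $\mathcal B$ is the whitened linearization of the map from drifts to
snapshots; we use only that it is linear. The nuisance $g_{\rm grad}$ has
unrestricted components in the spaces $G_q$. The target $h$ lies in
\[
    \mathcal F_m^s(R):=\Bigl\{\sum_{q\ge2}h_q:\ h_q\in S_q,\
    \sum_{q\ge2}(1+q)^{2s}\|h_q\|_{L^2(\rho_0)}^2\le R^2\Bigr\},
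    \qquad s,R>0.
\]
Let $\Pi_q$ and $\Pi_{\le Q}$ be the orthogonal projections onto
$\mathcal BG_q$ and $\mathcal B\bigoplus_{q\le Q}G_q$. The information
operators $\mathcal J_q$ on $S_q$ and $\mathcal J_{\le Q}$ on
$\mathcal S_{\le Q}$ have quadratic forms $\|(1-\Pi_q)\mathcal Bh\|^2$ and
$\|(1-\Pi_{\le Q})\mathcal Bh\|^2$. Write $N_q:=\dim S_q$, let $\kappa_{q,j}^2$
be the eigenvalues of $\mathcal J_q$, and let $\mu_q$ be their mean. If
$\theta_{q,j}$ are the coordinates of $h_q$ in an orthonormal eigenbasis, the
\emph{degreewise benchmark} observes
$Z_{q,j}=\kappa_{q,j}\theta_{q,j}+n^{-1/2}\xi_{q,j}$.

\begin{assumption}[Hypotheses of Nguyen and Malysheva]\label{asm}
With constants independent of $q,Q,n,K$:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal J_{\le Q}\preceq C\bigoplus_{q=2}^Q\mathcal J_q$;
\item $\mu_q\asymp K/q$;
\item $\#\{j:\kappa_{q,j}^2\le t\mu_q\}\le C'N_qt^\gamma$ for $0<t\le1$.
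\end{enumerate}
\end{assumption}

\begin{theorem}[Conditional rate; Nguyen and Malysheva]\label{thm:rate}
Under (a) and (b), the tangent experiment with standard Gaussian noise satisfies
\[
    \inf_{\widehat h}\ \sup_{h\in\mathcal F_m^s(R),\ g_{\rm grad}}
    \E\|\widehat h-h\|_{L^2(\rho_0)}^2\gtrsim(nK)^{-2s/(2s+m+1)}
    \qquad(nK\to\infty).
\]
Under (b) and (c) with $\gamma>1$, a linear estimator truncated at degree
$Q\asymp(nK)^{1/(2s+m+1)}$ achieves this rate in the benchmark, for any centered
noise with identity covariance. For $\gamma=1$ it does so up to a factor
$\log(nK)$.
\end{theorem}

Our lower bound uses (a) and (b) only to bound $\tr\mathcal J_{\le Q}$, and then
averages over signs in an arbitrary orthonormal basis. This avoids the limit of
nuisance priors, the randomization lemma, the selection of weak eigendirections
and the hyperrectangle theorem used in the original (their App.~H).

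\section{Discussion}\label{sec:discussion}

The threshold $K\ge m$ is the number of vectors needed to span $\R^m$: each
slice imposes one pointwise orthogonality relation on the leading part of a
polynomial gauge field. With fewer slices, the proof of Thm.~\ref{thm:count}
shows that generically every leading part allowed by these relations occurs.
Both statements concern source constraints, which are different data from the
densities alone. The rate remains conditional on Asm.~\ref{asm}, as it is in
the original paper.

\appendix
\section*{Appendix}
App.~\ref{app:related} records where the ingredients come from.
App.~\ref{app:gauge} is the proof of the main theorem.
Apps.~\ref{app:count} and~\ref{app:rate} prove the two further results, neither
of which is needed for it.

\section{Further related work}\label{app:related}

\textbf{Invariant densities.} The subtraction leading to \eqref{eq:gauge} is
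the classical fact that a quotient of two Jacobi multipliers is a first
integral; see, for example, \citet{kwz}. That a cross product of gradients is
divergence-free goes back to Jacobi and underlies the mechanics of
\citet{nambu}. For a single density with polynomial potential, \citet{lt} split
the weighted divergence equation into homogeneous components.

\textbf{Relations among minors.} The leading parts of the fields
\eqref{eq:stream} are the Cramer relations that appear in the complex of
\citet{br}. We verify the exactness we need directly. The diagonal shapes used
for this are those with which \citet{nm} show that shape richness is generic.

\textbf{Minimax bounds.} Averaging over signs is the method of \citet{assouad}.
The truncated estimator and its bias--variance balance are those of \citet{nm}.

\section{Proof of gauge contraction}\label{app:gauge}

\emph{Translating the notation.} The Hermite recurrence
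$H_{\beta+e_i}=(x_i-\partial_i)H_\beta$ says that $\A_{\rho_0}$ maps $W_q$ onto
$\mathcal P_q$. The sum of the $\mathcal P_q$ is direct, so the kernel of
$\A_{\rho_0}$ on fields of degree less than $Q$ is $S_1\oplus\dots\oplus S_Q$.
Also $S_1=\{0\}$, because $\A_{\rho_0}c=-c\cdot x$ for constant $c$. Hence
$\G_Q$ is the space of polynomial solutions of \eqref{eq:gauge} of degree less
than $Q$.

\emph{Cross products of gradients.} For smooth $f_0,\dots,f_r$ and $|I|=r+2$,
define a field $X$ by
$v\cdot X=\detI[\,v\mid\nabla f_0\mid\cdots\mid\nabla f_r\,]$. Then
\begin{equation}\label{eq:cross}
    X\cdot\nabla f_k=0\quad(0\le k\le r),\qquad\nabla\!\cdot X=0.
\end{equation}
The first identity holds because a column repeats. For the second, $X$ has no
components outside $I$, and in the variables indexed by $I$ its flux form
$\iota_X\,dx_I$ is $df_0\wedge\dots\wedge df_r$, which is closed.

\begin{proof}[Proof of Thm.~\ref{thm:gauge}]
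(i) Suppose $h\ne0$ is a polynomial solution of \eqref{eq:gauge} of degree $d$,
and let $g\ne0$ be its homogeneous part of degree $d$. The terms of degree
$d+1$ in \eqref{eq:gauge} are
\begin{equation}\label{eq:lead}
    g\cdot x=0,\qquad g\cdot\Xi_kx=0\quad(1\le k\le r).
\end{equation}
By shape richness the polynomial field $g$ vanishes on a nonempty open set. So
$g=0$, a contradiction.

(ii) Fewer than $m$ vectors cannot span $\R^m$. For $\ell\le\min(r,m-1)$, the
minor on the first $\ell+1$ rows of $[\,x\mid\Xi_1x\mid\cdots\mid\Xi_\ell x\,]$
at $x=e_1$ is
\[
    \Delta_\ell:=\det\bigl((\Xi_k)_{i+1,1}\bigr)_{1\le i,k\le\ell},
    \qquad\Delta_0:=1.
\]
This is a determinant of independent variables, so it is generically nonzero.
If $r\ge m-1$ and $\Delta_{m-1}\ne0$, the vectors span $\R^m$ at $e_1$, and
hence near $e_1$.

(iii) Let $w$ be the field $X$ for $I=\{1,\dots,r+2\}$, $f_0=|x|^2/2$ and
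$f_k=x^\top\Xi_kx/2$. By \eqref{eq:cross}, every term in \eqref{eq:gauge}
vanishes for $h=w$. Since $w$ is homogeneous of degree $r+1$, it lies in
$\G_{r+2}$. It is generically nonzero because
$e_{r+2}\cdot w(e_1)=\pm\Delta_r$. For $r=m-2$ it is the stated field, up to
sign.

The last assertion follows from (i)--(iii) and $K=r+1$.
\end{proof}

\section{Counting the residual gauge}\label{app:count}

\begin{proof}[Proof of Thm.~\ref{thm:count}]
\emph{The fields lie in the gauge.} Since
$\nabla(-\rho_0p)=\rho_0(px-\nabla p)$, the field $\rho_0h_{p,I}$ is the cross
product $X$ for $f_0=-\rho_0p$ and $f_k=x^\top\Xi_kx/2$. By \eqref{eq:cross},
$h_{p,I}$ solves \eqref{eq:gauge}. Put $w_I:=h_{1,I}$, which is homogeneous of
degree $K$. If $p$ is homogeneous of degree $d-K$, then $h_{p,I}$ equals $pw_I$
plus terms of degree $d-2$.

\emph{Reduction to one choice of shapes.} Consider three spaces of homogeneous
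fields of degree $d$. Let $B_d$ be the span of the fields $pw_I$ of that
degree. Let $L_d$ consist of the degree-$d$ parts of solutions of
\eqref{eq:gauge} of degree at most $d$. Let $E_d$ be the solution space of
\eqref{eq:lead}. Then
\[
    B_d\subseteq L_d\subseteq E_d,\qquad\dim\G_Q=\sum_{d=0}^{Q-1}\dim L_d.
\]
The space $B_d$ is the range, and $E_d$ the kernel, of a matrix whose entries
are polynomials in the shapes. The generic rank of such a matrix is at least
its rank at any one point. So if $B_d=E_d$ for one choice of shapes, then
generically $B_d=L_d=E_d$, with the same dimension as for that choice. When
this holds for all $d<Q$, we can lower the degree of any nonzero element of
$\G_Q$ by subtracting fields $h_{p,I}$ with $\deg p<Q-K$. These fields
therefore span $\G_Q$.

\emph{Diagonal shapes.} Choose $\Xi_k=\diag(1^k,2^k,\dots,m^k)$. A homogeneous
field of degree $d$ has a unique expansion
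\[
    g=\sum_{|\alpha|=d+1}\ \sum_{i\in\supp\alpha}c_{\alpha,i}\,x^{\alpha-e_i}e_i,
\]
and \eqref{eq:lead} splits into one Vandermonde system for each $\alpha$:
\[
    \sum_{i\in\supp\alpha}i^k\,c_{\alpha,i}=0\qquad(0\le k\le K-1).
\]
Any $K$ or fewer columns of this system are independent. With
$j=|\supp\alpha|$, its solution space thus has dimension $\max(j-K,0)$. If
$j>K$, fixing $K$ pivot columns gives a basis of solutions, each supported in a
set $I\subseteq\supp\alpha$ of size $K+1$. The solution supported in such an
$I$ is unique up to scale. It corresponds to the field
$(x^\alpha/\prod_{i\in I}x_i)\,w_I$, because that field solves \eqref{eq:lead}
and its $i$-th component is a nonzero multiple of $x^{\alpha-e_i}$ for $i\in I$
and zero otherwise. Hence $B_d=E_d$ for every $d$.

Finally, exactly $\binom mj\binom Qj$ multi-indices satisfy $|\alpha|\le Q$ and
$|\supp\alpha|=j$. Summing the dimensions gives \eqref{eq:count}.
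\end{proof}

\section{The rate from the trace of the information}\label{app:rate}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
Since $\A_{\rho_0}$ maps $W_q$ onto $\mathcal P_q$, for $q\ge2$ we have
\[
    N_q=m\binom{q+m-2}{m-1}-\binom{q+m-1}{m-1}
       =\frac{(m-1)(q-1)}q\binom{q+m-2}{m-1}\asymp q^{m-1}.
\]
Set $Q:=\lceil(nK)^{1/(2s+m+1)}\rceil$ and $N:=\dim\mathcal S_{\le Q}\asymp Q^m$.
Both $Q^{m+1}/(nK)$ and $Q^{-2s}$ have the order of the claimed rate.

\emph{Lower bound.} Put $M:=(1-\Pi_{\le Q})\mathcal B$. For each
$h\in\mathcal S_{\le Q}$, choose the nuisance so that
$\mathcal Bg_{\rm grad}=-\Pi_{\le Q}\mathcal Bh$. Then $Y=Mh+n^{-1/2}\xi$. For
any orthonormal basis $u_1,\dots,u_N$ of $\mathcal S_{\le Q}$, (a) and (b) give
\[
    \sum_j\|Mu_j\|^2=\tr\mathcal J_{\le Q}
    \le C\sum_{q=2}^QN_q\mu_q\lesssim KQ^{m-1}.
\]
Take $h=\tau\sum_j\varepsilon_ju_j$ with independent uniform signs
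$\varepsilon_j$ and $\tau^2:=cQ/(nK)$. Put $a_j:=\sqrt n\,\tau\|Mu_j\|$. Both
$(1+Q)^{2s}N\tau^2$ and $N^{-1}\sum_ja_j^2$ are $O(c)$. For a small constant
$c>0$, therefore, every such $h$ lies in $\mathcal F_m^s(R)$, and
$\sum_ja_j\le N/2$ by Cauchy--Schwarz.

Fix all signs except $\varepsilon_j$. The two resulting Gaussian laws of $Y$
have means $2a_j$ standard deviations apart. Their densities satisfy
$\int\min(p_+,p_-)=2\Phi(-a_j)\ge1-a_j$, where $\Phi$ is the standard normal
distribution function. As $(z-\tau)^2+(z+\tau)^2\ge2\tau^2$ for all real $z$,
any estimate of $\tau\varepsilon_j$ has mean squared error at least
$\tau^2(1-a_j)$, on average over the two laws. Averaging over the other signs
and summing over $j$ with Bessel's inequality gives
\[
    \E_\varepsilon\E\|\widehat h-h\|^2\ge\tau^2\sum_j(1-a_j)
    \ge\frac{N\tau^2}2\asymp\frac{Q^{m+1}}{nK}.
\]

\emph{Upper bound.} For fixed $q$, list the ratios $\kappa_{q,j}^2/\mu_q$ as
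$t_1\le\dots\le t_{N_q}$. Letting $t\downarrow0$ in (c) shows that $t_1>0$. If
$t_j\le1$, then (c) gives $j\le C'N_qt_j^\gamma$. So in all cases
$t_j^{-1}\le1+(C'N_q/j)^{1/\gamma}$. For $\gamma>1$, summing over $j$ yields
\[
    \sum_j\kappa_{q,j}^{-2}\lesssim N_q/\mu_q\asymp q^m/K.
\]
Estimate $\theta_{q,j}$ by $Z_{q,j}/\kappa_{q,j}$ up to degree $Q$, and discard
the higher degrees. The risk is at most
\[
    \frac1n\sum_{q=2}^Q\sum_j\kappa_{q,j}^{-2}+R^2Q^{-2s}
    \lesssim\frac{Q^{m+1}}{nK}+Q^{-2s}.
\]
For $\gamma=1$ the sum over $j$ is harmonic, which adds a factor
$1+\log N_q\lesssim\log(nK)$.
\end{proof}

\end{document}
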